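# Overlap and slow processors in asynchronous two-stage methods for mildly nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Two asynchronous models for solving $Ax=\Phi(x)$ with overlapping blocks are compared. One stores and averages the latest results of the processors. The other blends each result into a shared vector. The local maps are assumed to contract in a common maximum norm with factor $\theta$, as they do under the usual monotone or $H$-matrix hypotheses. Suppose that in every round at most $s$ processors fail to report, and that their total weight on each variable is at most $\alpha<1$. Then the error of the second model exceeds a fraction $e^{-u}$ of the initial error in at most $C(s,\alpha)(1+u)^{s+1}/(1-\theta)$ rounds, however old the late results are. The estimate behind this bound has the best possible leading constant. For affine systems whose nonnegative iteration matrices share an irreducible pattern with positive diagonal, the exponent $s+1$ is attained by processors of constant speeds. On the same systems, the first model needs a time at least proportional to the job length of its slowest processor.

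*Mathematics Subject Classification:* 65H10, 65F10, 65Y05

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be nonsingular, let $\Phi:\mathbb R^n\to\mathbb R^n$, and consider the mildly nonlinear system

$$Ax=\Phi(x). \tag{1}$$

A two-stage multisplitting method gives each of $L$ processors an outer splitting $A=B_\ell-C_\ell$, an inner splitting $B_\ell=M_\ell-N_\ell$, and a nonnegative diagonal matrix $E_\ell$, with $\sum_\ell E_\ell=I$; see [1], [13]. A *job* of processor $\ell$ reads a vector $x$ and performs $q\ge1$ inner iterations. Its result is

$$F_{\ell,q}(x)=(M_\ell^{-1}N_\ell)^qx+\sum_{j=0}^{q-1}(M_\ell^{-1}N_\ell)^jM_\ell^{-1}\bigl(C_\ell x+\Phi(x)\bigr). \tag{2}$$

There is *overlap* if some variable has positive weight in more than one $E_\ell$.

We number the jobs in the order in which their results are written. Job $i$ is carried out by processor $j_i$, with $q_i$ inner iterations, on the iterate $x_{\sigma(i)}$, where $0\le\sigma(i)<i$. The schedule is *standard* if each processor starts a new job as soon as it has written. In that case $\sigma(i)$ is the previous write of $j_i$, or $0$ if there is none. Bai, Migallón, Penadés and Szyld [1] describe two ways of using the results.

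**Algorithm 1 (Stored results).** Given $x_0$, set $x_0^{(\ell)}=x_0$ for all $\ell$. For $i=1,2,\ldots$

$$x_i^{(j_i)}=F_{j_i,q_i}(x_{\sigma(i)}),\qquad x_i^{(\ell)}=x_{i-1}^{(\ell)}\quad(\ell\ne j_i),\qquad x_i=\sum_{\ell=1}^LE_\ell x_i^{(\ell)}.$$

**Algorithm 2 (Blended results).** Given $x_0$, for $i=1,2,\ldots$

$$x_i=(I-E_{j_i})x_{i-1}+E_{j_i}F_{j_i,q_i}(x_{\sigma(i)}).$$

Algorithm 1 is an instance of iteration (24) of [1]. With a standard schedule, Algorithm 2 is iteration (29) of [1], which comes from Model B of Bru, Elsner and Neumann [2]. Both converge under the same hypotheses on the splittings, and [1] closes with the observation that they coincide without overlap and differ otherwise.

We ask what this difference is worth. Overlap allows several processors to compute the same variable. Does it free either algorithm from its slowest processors?

In Algorithm 1, an old result keeps its full weight until its owner replaces it. In Algorithm 2 the other processors wash it out. However, a slow processor that finally writes puts an old error back into the shared vector. It then reads that error again, and other slow processors may copy it. We show that this circulation of old errors costs one power of the logarithm of the tolerance per slow processor in the worst case, and never more.

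The convergence theorems for Algorithm 2 in [1], [2], [10] assume a *regulated* sequence $\{j_i\}$, that is, one in which every processor occurs in every window of some fixed length. The theory of asynchronous methods with overlap in [6] requires every processor to keep updating. The rate estimates in [3], [5] are expressed through bounds on the delays, and the rate in [12], for a scheme that stores results, is measured in epochs in which every processor takes part.

The closest results known to us that avoid the largest delay concern asynchronous gradient methods [9], [11]. The geometric rate in [11] is obtained by reducing the step size according to the measured age of each update. Redundancy has also been used in subspace correction methods to survive lost results [4], [7]. Here the results arrive late rather than being lost, and they are used with their full weight. We know of no earlier delay-independent estimate for this situation.

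Section 2 fixes the hypotheses. In Sect. 3 we prove the estimate for Algorithm 2 and show that its leading constant is exact. In Sect. 4 we compare the two algorithms for processors of constant speeds.

## 2. Preliminaries

Inequalities and absolute values are understood componentwise. The map $\Phi$ is *$P$-bounded*, for a matrix $P\ge O$, if $|\Phi(x)-\Phi(y)|\le P|x-y|$ for all $x,y$. We write $\langle A\rangle$ for the comparison matrix of $A$. A splitting $A=M-N$ is *regular* if $M^{-1}\ge O$ and $N\ge O$, *weak regular* if $M^{-1}\ge O$ and $M^{-1}N\ge O$, and *$H$-compatible* if $\langle A\rangle=\langle M\rangle-|N|$.

**Definition 2.1.** Let $x_\star$ solve (1), and let $0<\theta<1$. The method is *$\theta$-contracting* if the variables can be partitioned into groups $b$, with a norm $|\cdot|_b$ on each group, so that

(a) on each group $b$, every $E_\ell$ is a multiple $w_{\ell b}$ of the identity, and

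(b) the norm $\|x\|=\max_b|x|_b$ satisfies $\|F_{\ell,q}(x)-x_\star\|\le\theta\|x-x_\star\|$ for all $x$, $\ell$ and $q\ge1$.

**Lemma 2.2.** [1, proofs of Theorems 3.2 and 3.3] *Let $\Phi$ be $P$-bounded, and let one of the following conditions hold.*

*(a) $A^{-1}\ge O$, $\rho(A^{-1}P)<1$, the outer splittings are regular, and the inner splittings are weak regular.*

*(b) $A$ is an $H$-matrix, $\rho(\langle A\rangle^{-1}P)<1$, and all the splittings are $H$-compatible.*

*Then (1) has a unique solution $x_\star$. Moreover, there are $v>0$ and $\theta<1$ such that, for all $\ell$ and $q\ge1$, some matrix $T\ge O$ satisfies $Tv\le\theta v$ and $|F_{\ell,q}(x)-x_\star|\le T|x-x_\star|$ for all $x$.*

Thus these methods are $\theta$-contracting for any weights, with groups of one variable and $|x|_b=|x_b|/v_b$. The proof of [1, Theorem 3.4] gives the analogous block inequalities for block $H$-matrices. Its condition on the weights forces them to be scalar on each block, so Definition 2.1 covers that case too.

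We write $\varepsilon_i=x_i-x_\star$ and assume $\varepsilon_0\ne0$. On each group, a step of Algorithm 2 is a convex combination. Hence $\|\varepsilon_i\|\le\|\varepsilon_0\|$ for every $\theta$-contracting method. For a tolerance $0<\delta\le\|\varepsilon_0\|$ we put

$$u=\log\bigl(\|\varepsilon_0\|/\delta\bigr).$$

The next definition measures progress while allowing $s$ jobs to be arbitrarily old.

**Definition 2.3.** Let $s\ge0$ be an integer, $0<\eta\le1$ and $0<\beta<1$. An infinite sequence $0=t_0<t_1<\cdots$ divides a schedule into *$(s,\eta,\beta)$-sweeps* $(t_{k-1},t_k]$ if each sweep contains an index $t_k'$ with the following properties.

(S1) $\displaystyle\prod_{t_{k-1}<i\le t_k'}(I-E_{j_i})\le(1-\eta)I$.

(S2) The set of *late jobs* $\mathcal L_k=\{i>t_k:\ \sigma(i)<t_k'\}$ has at most $s$ elements, and $\theta E_{j_i}\le\beta I$ for $i\in\mathcal L_k$.

In the first part of a sweep, every variable is updated with total weight at least $\eta$. At its end, all but $s$ of the outstanding jobs work on data read after that part was completed. We set $t_0'=0$, $\mathcal L_0=\emptyset$, and

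$$\gamma=1-\eta(1-\theta),\qquad \mu=\log(1/\gamma),\qquad \lambda=\log(1/\beta).$$

Our proof uses the polynomials

$$Q_0(z)=z+\frac1\gamma,\qquad R_m=Q_0+\cdots+Q_m,\qquad Q_m(z)=\frac1\lambda\int_0^z\bigl(R_{m-1}+R_{m-1}'\bigr)\quad(m\ge1). \tag{3}$$

**Lemma 2.4.** *The polynomials $Q_m$ have nonnegative coefficients. If $p\ge m\ge1$ and $z\ge a\ge0$, then $Q_p'(z)\ge Q_m'(a)$. For $z\ge0$,*

$$R_m(z)\le\frac{\bigl(z+\gamma^{-1}+m(1+\lambda)\bigr)^{m+1}}{(m+1)!\,\lambda^m}.$$

*Proof.* The first assertion follows from (3) by induction. The second follows because $R_{p-1}-R_{m-1}$ has nonnegative coefficients. The bound holds for $m=0$. Assume it for $m-1$, and put $y=z+\gamma^{-1}+(m-1)(1+\lambda)$. Then

$$R_m(z)\le\Bigl(1+\frac1\lambda\Bigr)R_{m-1}(z)+\frac1\lambda\int_0^zR_{m-1}\le\frac{(m+1)(1+\lambda)y^m+y^{m+1}}{(m+1)!\,\lambda^m}.$$

The last numerator is at most $(y+1+\lambda)^{m+1}$. □

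## 3. Convergence with late results

Our main theorem holds for any numbers of inner iterations, and the schedule need not be standard or regulated.

**Theorem 3.1.** *Let the method be $\theta$-contracting, and let the schedule be divided into $(s,\eta,\beta)$-sweeps. Then Algorithm 2 converges to $x_\star$. The number of sweeps that contain an iterate with $\|\varepsilon_i\|>\delta$ is at most*

$$\frac{\bigl(u+2\gamma^{-1}+s(1+\lambda)\bigr)^{s+1}}{(s+1)!\;\mu\,\lambda^s}. \tag{4}$$

*Proof.* We majorize the iteration by $s+1$ numbers, and then construct a potential for them.

*Step 1: the majorant.* We maintain numbers $X\le Y_1\le\cdots\le Y_s$, all equal to $\|\varepsilon_0\|$ at the start. Let $\xi_k$ be the value of $X$ at the beginning of sweep $k$. During that sweep, each unwritten job of $\mathcal L_{k-1}$ is assigned to a different one of the $Y$'s. The numbers change in only two ways.

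(R1) Suppose that a job of $\mathcal L_{k-1}$, assigned to $Y_r$, is written. Put
$$X'=(1-\beta)X+\beta Y_r.$$
Replace $X$ and $Y_r$ by $X'$, raise every $Y_p<X'$ to $X'$, and sort the $Y$'s. The remaining assignments move with their numbers.

(R2) At the end of sweep $k$, assign the jobs of $\mathcal L_k\setminus\mathcal L_{k-1}$ to unassigned $Y$'s. Then replace $X$ by
$$\xi_{k+1}=X-(1-\gamma)\xi_k.$$

The unwritten jobs of $\mathcal L_{k-1}$ belong to $\mathcal L_k$, so (S2) makes the assignment in (R2) possible. Within sweep $k$, the number $X$ is nondecreasing, and in particular $X\ge\xi_k$.

For $t_{k-1}\le h\le t_k$, let $c_b(h)=1-\prod_{t_{k-1}<p\le h}(1-w_{j_pb})$. We claim that, at each index $i$ with $t_{k-1}\le i\le t_k$:

(i) $\|\varepsilon_h\|\le X$ for $t_{k-1}'\le h\le i$;

(ii) the error read by each unwritten job of $\mathcal L_{k-1}$ is at most the number assigned to it;

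(iii) $|\varepsilon_h|_b\le X-(1-\theta)\xi_kc_b(h)$ for all groups $b$ and $t_{k-1}\le h\le i$.

These statements hold at the start. At the beginning of any sweep, (iii) follows from (i).

Consider job $i$ of sweep $k$. If $i\in\mathcal L_{k-1}$, let $Y$ be its assigned number. Otherwise $\sigma(i)\ge t_{k-1}'$, and we let $Y=X$. In both cases $\|\varepsilon_{\sigma(i)}\|\le Y$. With $w=w_{j_ib}$ and $c=c_b(i-1)$, Definition 2.1 gives

$$\begin{aligned}
|\varepsilon_i|_b&\le(1-w)\bigl(X-(1-\theta)\xi_kc\bigr)+w\theta Y\\
&=X+w\theta(Y-X)-(1-\theta)\bigl(wX+(1-w)\xi_kc\bigr)\\
&\le X+\beta(Y-X)-(1-\theta)\xi_kc_b(i).
\end{aligned}\tag{5}$$

The last line uses $X\ge\xi_k$, the identity $w+(1-w)c=c_b(i)$, and (S2) when $Y>X$. Since $X+\beta(Y-X)$ is the new value of $X$, statements (i)–(iii) persist.

At the end of the sweep, (iii) and (S1) give $\|\varepsilon_h\|\le X-\eta(1-\theta)\xi_k=\xi_{k+1}$ for $t_k'\le h\le t_k$. This is (i) for the next sweep. A job of $\mathcal L_k\setminus\mathcal L_{k-1}$ reads an iterate $x_h$ with $t_{k-1}'\le h<t_k'$. By (i), its error is at most the old value of $X$, and hence at most every $Y_p$. This gives (ii) for the next sweep and proves the claim.

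*Step 2: the potential.* During sweep $k$, put $W=X-(1-\gamma)\xi_k$. Then $\gamma X\le W\le X$. The number $W$ equals $\gamma\xi_k$ at the beginning of the sweep and $\xi_{k+1}$ at its end. Define

$$H(y)=\max\Bigl\{0,\ \log\frac{y}{\gamma^2\delta}\Bigr\},\qquad \Psi=Q_0(H(W))+\sum_{p=1}^sQ_p(H(Y_p)).$$

We show that (R1) does not increase $\Psi$. If $Y_r=X$, no number changes. Assume therefore that $X<X'<Y_r$, and let $m\le r$ be the least index with $Y_m\ge X'$. The new sorted list is

$$Y_p'=X'\quad(p\le m),\qquad Y_p'=Y_{p-1}\quad(m<p\le r),\qquad Y_p'=Y_p\quad(p>r).$$

Only $W$ and $Y_1,\ldots,Y_{m-1}$ increase, and their new values are at most $X'$. If $H(X')=0$, there is nothing to prove. So let $a=H(X')>0$ and $g=\log(X'/X)>0$.

By Lemma 2.4, the terms with $m\le p\le r$ decrease in total by at least

$$Q_m'(a)\sum_{p=m}^r\bigl(H(Y_p)-H(Y_p')\bigr)=Q_m'(a)\log\frac{Y_r}{X'}.$$

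The definition of $X'$ gives $Y_r/X'=e^{-g}+(1-e^{-g})\beta^{-1}$. By concavity of the logarithm,

$$\log\frac{Y_r}{X'}\ge\lambda(1-e^{-g})\ge\frac{\lambda g}{1+g}. \tag{6}$$

Let $\Delta$ be the total increase of the terms belonging to $W,Y_1,\ldots,Y_{m-1}$. Their new arguments are at most $a$, and their old arguments are nonnegative. Hence

$$\Delta\le R_{m-1}(a)-\gamma^{-1}. \tag{7}$$

For a second bound, note that $H(Y_p)$ increases by at most $g$, because $Y_p\ge X$. The increase of $H(W)$ is at most

$$\int_X^{X'}\frac{dy}{y-(1-\gamma)\xi_k}\le\int_X^{X'}\frac{dy}{\gamma y}=\frac g\gamma .$$

The $Q_p$ are convex on $[0,\infty)$ and $Q_0'=1$, so

$$\Delta\le g\bigl(R_{m-1}'(a)-1+\gamma^{-1}\bigr). \tag{8}$$

Multiply (7) by $g/(1+g)$ and (8) by $1/(1+g)$, and add. Using (3), we obtain

$$\Delta\le\frac g{1+g}\bigl(R_{m-1}(a)+R_{m-1}'(a)\bigr)=\frac{\lambda g}{1+g}\,Q_m'(a).$$

By (6), the decrease is at least as large as this increase.

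*Step 3: counting.* Between sweeps $k$ and $k+1$, the $Y$'s are unchanged and $W$ passes from $\xi_{k+1}$ to $\gamma\xi_{k+1}$. Thus $\Psi$ never increases.

If sweep $k$ contains an error larger than $\delta$, then by (i) its final value of $X$ exceeds $\delta$. Hence $\xi_{k+1}>\gamma\delta$, and $\Psi$ drops by $\mu$ after that sweep. Initially $\Psi\le R_s(u+2\mu)$, and always $\Psi\ge0$. There are therefore at most $R_s(u+2\mu)/\mu$ such sweeps. Lemma 2.4 and the inequality $2\mu\le\gamma^{-1}$ give (4).

This number is finite for every $\delta$, so $x_i\to x_\star$. □

For standard schedules, the hypotheses can be stated in terms of processors. Divide the indices $1,2,\ldots$ into consecutive nonempty finite intervals, called *rounds*. A processor is *idle* in a round if it does not write during that round.

**Corollary 3.2.** *Let the method be $\theta$-contracting, let the schedule be standard, and let $0<\alpha<1$. Assume that in every round at most $s$ processors are idle, and that the sum of their weighting matrices is at most $\alpha I$. Then Algorithm 2 converges to $x_\star$. With $\lambda=\log(1/\alpha)$, its error exceeds $\delta$ in at most*

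$$\frac{2\bigl(u+6+s(1+\lambda)\bigr)^{s+1}}{(s+1)!\,\lambda^s\,(1-e^{\alpha-1})\,(1-\theta)}$$

*rounds.*

*Proof.* Let sweep $k$ consist of rounds $2k-1$ and $2k$, and let $t_k'$ be the end of the first of these. The processors that write in that round have total weight at least $1-\alpha$ on every variable. Hence (S1) holds with $\eta=1-e^{\alpha-1}$.

A job in $\mathcal L_k$ is the next job of a processor that is idle in round $2k$. Thus (S2) holds with $\beta=\alpha$. Now apply Theorem 3.1, using $\gamma\ge e^{-1}$ and $\mu\ge\eta(1-\theta)$. □

The idle processors may change from round to round, and some may stop forever. For example, if every variable is shared equally by at least $m>s$ processors, then any $s$ processors may be idle, with $\alpha=s/m$. The bound depends on the dimension, the number of processors and the splittings only through $\theta$, $s$ and $\alpha$. It is also linear in $1/(1-\theta)$ for every $s$, just as it is without slow processors.

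We next show that the leading term of (4), as $u\to\infty$, is exact. Write $z_+=\max\{z,0\}$.

**Theorem 3.3.** *Let $s\ge1$, $0<\theta<1$ and $0<\alpha<1/s$. Consider $n=1$, $A=B_\ell=M_\ell=1$ and $\Phi(x)=\theta x$, with $L=s+1$ and*

$$E_1=\cdots=E_s=\alpha,\qquad E_L=\eta=1-s\alpha.$$

*Put $\beta=\theta\alpha$ and $c=-\log\min\{1-\alpha,\,1-\eta\}$. For every $x_0\ge\delta>0$ there is a standard regulated schedule, divided into $(s,\eta,\beta)$-sweeps, for which every iterate of Algorithm 2 exceeds $\delta$ during at least the first*

$$\frac{\bigl(u-(s+1)c\bigr)_+^{s+1}}{(s+1)!\;\mu\,\lambda^s}$$

*sweeps.*

*Proof.* Here $F_{\ell,q}(x)=\theta x$, and all iterates are positive. Call $\log(x_i/\delta)$ the *level* of $x_i$. One write lowers the level by at most $c$. Put

$$f_r(z)=\frac{\bigl(z-(r+1)c\bigr)_+^{r+1}}{(r+1)!\,\mu\lambda^r}.$$

We prove the following by induction on $r=0,\ldots,s$. Whenever the current level is at least $z$, the schedule has a finite, possibly empty, continuation that uses only processors $1,\ldots,r,L$, produces only positive levels, and contains at least $f_r(z)$ writes of processor $L$.

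For $r=0$ we may assume $z>c$. Let processor $L$ write repeatedly. Its first write leaves a level of at least $z-c$, and each further write lowers the level by exactly $\mu$. This gives $\lceil(z-c)/\mu\rceil$ writes with positive level.

For $r\ge1$, put $z_j=z-c-j\lambda$. For $j=0,1,\ldots$, as long as $z_j>0$, let processor $r$ write once, and then use the continuation for $r-1$ and $z_j$.

The first write of processor $r$ leaves a level of at least $z_0$. Each later write of this processor produces at least $\alpha\theta$ times the iterate produced by its previous write, because that is the iterate it read. It therefore restores a level of at least $z_j$, as required. The number of writes of processor $L$ is at least

$$\sum_{j:\,z_j>0}f_{r-1}(z_j)\ge\frac1\lambda\int_{-\infty}^{z-c}f_{r-1}=f_r(z).$$

Take $r=s$ and $z=u$, and afterwards let the processors write cyclically. The resulting sequence is regulated. Let every write of processor $L$ end a sweep, with $t_k'=t_k$. Then (S1) holds, and the late jobs are the current jobs of processors $1,\ldots,s$, which gives (S2). □

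The nesting in this schedule resembles that of binomial checkpointing [8], with unfinished jobs in the role of checkpoints.

## 4. Processors with constant speeds

The schedule of Theorem 3.3 was designed for one equation. We now show that the exponent $s+1$ occurs throughout a class of ordinary problems, without any coordination between the processors.

Let $\Phi$ be affine, and let each processor use a fixed number of inner iterations. Then (2) has the form $F_\ell(x)=x_\star+T_\ell(x-x_\star)$. We assume that $T_\ell\ge O$, and that there is an irreducible matrix $K\ge O$ with positive diagonal such that

$$E_\ell T_\ell\ge E_\ell K,\qquad \ell=1,\ldots,L. \tag{9}$$

For example, let $A$ be an irreducible nonsingular $M$-matrix, and let $\Phi(x)=Px+f$, where $P\ge O$ has positive diagonal and $\rho(A^{-1}P)<1$. Obtain $B_\ell$ by deleting any off-diagonal entries of $A$, as in an overlapping block Jacobi method, and let $M_\ell$ be the diagonal of $A$. Lemma 2.2(a) applies. By (2), $T_\ell$ dominates $M_\ell^{-1}(C_\ell+P)$. It also dominates $M_\ell^{-1}N_\ell$ if $q=1$, and $M_\ell^{-1}N_\ell M_\ell^{-1}P$ if $q\ge2$. Thus (9) holds with a matrix $K$ having the pattern of $A$.

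Suppose that processors $1,\ldots,s$ need times $d_1\le\cdots\le d_s$ for a job, and that all the others need time $d_0=1\le d_1$. A processor with job length $d$ first writes at an arbitrary time in $(0,d]$, and then at intervals of length $d$. Simultaneous writes are ordered arbitrarily, and the schedule is standard.

Let $\varepsilon(t)$ be the error after all writes up to time $t$. Let $\mathcal T_1$ and $\mathcal T_2$ be the first times at which $\|\varepsilon(t)\|\le\delta$ for Algorithms 1 and 2, respectively.

**Theorem 4.1.** *Let the method be $\theta$-contracting and affine as above, with $T_\ell\ge O$ and (9). Let $s\ge1$, let $E_1,\ldots,E_s$ be nonzero with $E_1+\cdots+E_s\le\alpha I$ for some $\alpha<1$, and let $x_0>x_\star$. There are positive constants $c$, $C$ and $u_0$, independent of $\delta$, the job lengths and the first writing times, such that the following hold for $u\ge u_0$ and $0\le r\le s$.*

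*(a) $\mathcal T_1\ge cu\,d_s$.*

*(b) If $d_p\le cu\,d_{p-1}$ for $p=1,\ldots,r$, then $\mathcal T_2\ge cu\,d_r$.*

*(c) If $r=s$, or if $d_{r+1}\ge Cu\,d_r$, then $\mathcal T_2\le Cu\,d_r$.*

*In particular, $\mathcal T_1$ is unbounded over all choices of the job lengths, whereas*

$$(cu)^{s+1}\le\sup\mathcal T_2\le(Cu)^{s+1}.$$

*Proof.* All errors are nonnegative. In (a) and (b), the letter $b$ denotes a single variable. We may work there with $\|\cdot\|_\infty$, since a change of norm is absorbed in the constants. After scaling $K$, we may assume that its entries are less than one.

(a) Choose $b$ with $w=w_{sb}>0$. Let $y_k$ be component $b$ of the error of the vector stored by processor $s$ after its $k$th write. While that vector is stored, component $b$ of the error of the iterate is at least $wy_k$. Hence $y_{k+1}\ge wK_{bb}y_k$. At most $1+t/d_s$ such writes occur by time $t$, so

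$$\|\varepsilon(t)\|_\infty\ge w\,(wK_{bb})^{1+t/d_s}\,(\varepsilon_0)_b .$$

This proves (a).

(b) We first record two properties of Algorithm 2. There is a constant $c_0\in(0,1)$ such that

$$\varepsilon_i\ge c_0\,\varepsilon_{i-1}\qquad\text{for all }i. \tag{10}$$

Indeed, a component with weight $w<1$ retains at least the fraction $1-w$ of its error. A component $b$ with weight one is changed by no other processor. It therefore still has the value that the writer read, and it retains at least the fraction $K_{bb}$.

A time interval of length $m$ contains at most $L(m+1)$ writes. Thus (10) limits the decrease over any bounded time to a constant factor.

Next, let $K_{bb'}>0$. Some processor of job length one has positive weight on $b$, and it writes twice in $(t,t+2]$. Its second job reads after time $t$. By (9) and (10), $\varepsilon_b(t+2)\ge c_1\varepsilon_{b'}(t)$ for a constant $c_1>0$. Since $K^n$ is positive, there is a constant $c_2>0$ with

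$$\min_b\varepsilon_b(t+2n)\ge c_2\|\varepsilon(t)\|_\infty\qquad(t\ge0). \tag{11}$$

We now prove by induction on $r$ that there is a constant $C_r$ with the following property. If $\tau\ge1$ and $d_p\le\tau d_{p-1}$ for $p=1,\ldots,r$, then

$$\|\varepsilon(t')\|_\infty\ge e^{-C_r\tau}\|\varepsilon(t)\|_\infty\qquad\text{whenever }0\le t'-t\le\tau d_r. \tag{12}$$

For $r=0$, this follows from (10). Let $r\ge1$. Since $d_r\le\tau d_{r-1}$, the induction hypothesis applies to every time interval of length at most $d_r$.

Choose $b$ with $w=w_{rb}>0$. Let $a_0<a_1<\cdots$ be the writing times of processor $r$ after $t+2n+1$, and let $y_j$ be component $b$ of the error immediately after its write at $a_j$. We have $t<a_0-2n-1\le t+d_r$. Apply the induction hypothesis up to time $a_0-2n-1$, then (11), and then (10). For some constant $c_3>0$, this gives

$$y_0\ge c_3e^{-C_{r-1}\tau}\|\varepsilon(t)\|_\infty .$$

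The processor reads the iterate that it has just produced, so $y_{j+1}\ge wK_{bb}y_j$. If $a_j\le t'<a_{j+1}$, then $j\le\tau$. By (10) and the induction hypothesis,

$$\|\varepsilon(t')\|_\infty\ge e^{-C_{r-1}\tau}c_0^Ly_j\ge c_3c_0^L\,(wK_{bb})^\tau e^{-2C_{r-1}\tau}\|\varepsilon(t)\|_\infty .$$

If $t'<a_0$, then $t'-t\le d_r+2n+1$, and the induction hypothesis together with (10) suffices. As $\tau\ge1$, the constant factors can be absorbed in $e^{-C_r\tau}$. This proves (12).

Now take $t=0$ and $\tau=cu$, with $c$ small and $u_0$ large. The error remains above $\delta$ up to time $cu\,d_r$.

(c) Put $\eta=1-e^{\alpha-1}$, $\gamma=1-\eta(1-\theta)$ and $m=\lceil u/\log(1/\gamma)\rceil$. Divide the initial time into $s+1$ consecutive windows of length $2md_r$. For large $C$, their total length is at most $Cu\,d_r$. Each of the processors $r+1,\ldots,s$ then writes at most once in their union, so one window contains no write of these processors.

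In that window, every other processor writes in each subinterval of length $d_r$. Suppose that, at the beginning of two consecutive subintervals, $X$ bounds the current error and the errors read by the outstanding jobs of these other processors. Computation (5), with $Y=\xi_k=X$, shows that the error is at most $\gamma X$ from the end of the first subinterval through the end of the second. By then, all their outstanding jobs have read such iterates.

Thus $X$ can be replaced by $\gamma X$. Starting from $X=\|\varepsilon_0\|$, we reach the tolerance within the window.

Finally, the choice $d_p=(cu)^p$ in (b) gives the lower bound for $\sup\mathcal T_2$. For the upper bound, let $r$ be the first index to which (c) applies. Then $d_r\le(Cu)^r$. □

Parts (b) and (c) give a simple rule, up to the gap between $c$ and $C$. List the job lengths in increasing order, and stop before the first ratio that is large compared with $u$. The last processor reached determines the time at which Algorithm 2 first meets the tolerance. A moderately slow processor can therefore delay that time far more than a very slow one.

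We finish with three comments on the scope of these results.

First, Theorem 3.1 counts inaccurate sweeps and does not locate the last one. No such bound is possible, because a processor may hold a job based on $x_0$ for an arbitrarily long time and then write it. The count does guarantee an accurate iterate within a bounded number of sweeps, which a residual test on a copy of the shared vector can detect. If ages are measured and late results are discarded, while (S1) still holds, the theorem applies with $s=0$. The $s$ additional powers of $u$ are thus the worst-case cost of accepting every result.

Second, Algorithm 2 is not always the safer choice. Take $n=1$ and $E_1=E_2=1/2$, with error multipliers $T_1=3/2$ and $T_2=0$, so that Definition 2.1 fails. Algorithm 1 converges for every standard schedule in which both processors write infinitely often, since $E_1T_1=3/4$. In Algorithm 2, a write of processor 1 that directly follows another of its writes multiplies the error by $5/4$, and no write reduces a positive error by more than one half. Repeating eight writes of processor 1 and one of processor 2 multiplies the error by at least $(5/4)^7/4>1$ in each period.

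Third, our sharpness statements concern fixed $s$ and $\delta\to0$. For many widely separated slow processors and a moderate tolerance, (4) may be pessimistic. We have not determined the worst case in that regime.
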